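# Convex Landing Footprints and Global Optimality for Long Powered-Descent Diverts with Free Time of Flight

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex powered descent guidance fixes the time of flight and approximates the dependence of the thrust bounds on mass. Its guarantee of global optimality therefore does not extend to the free-time, variable-mass problem. This paper proves three results for free time of flight. All assume uniform gravity, no planetary rotation, a vertical pointing axis, and the standard slack-variable relaxation of the control constraints.

The main result keeps the exact mass dynamics, both thrust bounds, a pointing cone of half-angle at most 90°, and a speed limit, with no glide slope constraint. It assumes that minimum thrust is below the dry weight, that maximum thrust is at least four times the initial weight, and that the speed limit is below an explicit small fraction of the exhaust velocity. Then every Pontryagin extremal longer than an explicit duration is globally fuel-optimal, and the set of reachable landing points coincides with its convex hull outside an explicit ball. With enough propellant, the whole set is convex.

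The proof uses a global optimality test that needs none of these vehicle assumptions and allows a glide slope. It applies to extremals whose switching function has a specified shape. Finally, when acceleration bounds replace the thrust bounds, the free-time problem is relaxed to a single convex program. This relaxation is lossless exactly when the target is no nearer than the nearest cheapest landing point on its line of sight.

## 1 Introduction

A lander that must avoid a hazard needs to know which sites it can reach and how to reach each with the least propellant. Lossless convexification [1–4] made these questions accessible to Interior Point Methods. Dueri, Açıkmeşe, Scharf, and Harris [5] describe a flight-tested solver that computes a Powered Descent Guidance (PDG) trajectory in about 0.7 s on a radiation-hardened processor.

That runtime, like the guarantee of global optimality, is for one time of flight. The time itself is chosen by an outer search, usually on the premise that fuel is unimodal in it [2, 6], or by local methods [7]. In addition, the thrust bounds are replaced by Taylor approximations in the logarithm of the mass [1, 5]. A trajectory obtained in this way is not known to be globally optimal for the original problem.

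The same gap affects the geometry of diverts. The theory in [4, 5] is developed for the maximum divert problem, and [5] transfers it to fuel-optimal landings at sites that are maximum diverts. A linear objective finds only those points of the landing footprint that lie on the boundary of its convex hull. Whether the transfer covers every fuel-limited site therefore depends on whether the footprint is convex. The reachable sets of the approximate fixed-time problem are convex and can be computed [8]. The true footprint is a union, over all flight times, of reachable sets of a nonlinear system.

This paper makes three contributions.

1. For the maximum divert model of [5], Theorem 3 proves that long extremals are globally optimal and that the footprint is convex beyond an explicit range. It requires a vehicle that can hover, a thrust-to-weight ratio of at least four, a vertical pointing cone of half-angle at most 90°, and a low speed limit.
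2. Theorem 2 compares an extremal with trajectories of every other duration. If the switching function has a specified shape, two scalar inequalities certify global optimality, with speed, pointing, and glide slope constraints all allowed to be active.
3. With acceleration bounds in place of thrust bounds, Theorem 1 replaces the search over flight times by one convex program and determines exactly when this is lossless.

Table 1 places these results in context.

| Reference | Result |
|---|---|
| [1–3] | Convexification of the lower thrust bound and the pointing constraint |
| [4, 5] | Control convexification for maximum diverts with an active speed limit |
| [9] | Max–min–max or max–singular–max thrust as a necessary condition, with glide slope and pointing constraints and no speed limit |
| This paper | Sufficient conditions over all flight times, and convexity of the footprint, under the assumptions above |

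*Table 1: Earlier results and the present ones.*

Several tools are borrowed. Normalizing time is standard [7], and its partial convexity has been used in minimum-time motion planning [10]. Section 3 uses the Charnes–Cooper transformation [11]. Section 4 begins like a Mangasarian sufficiency proof [12], although the Hamiltonian here is not concave. The estimates of Section 5 follow the dissipation arguments familiar from turnpike theory.

Section 2 states the problems. Section 3 treats acceleration bounds, Section 4 proves the optimality test, and Section 5 proves the main theorem. Section 6 evaluates the conditions for sample vehicles, and Section 7 concludes.

## 2 PDG with Free Time of Flight

This section fixes the model and the optimality conditions.

### 2.1 Problem Formulation

Place the origin at the initial position. Let $\hat n=(0,0,1)$ point upward and let $g>0$ be the gravitational acceleration. The thrust is $\Gamma d$, and $\sigma=\Gamma/m$, $u=\sigma d$. A trajectory of any duration $t_f\ge0$ is *admissible* if

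$$\dot r=v,\qquad \dot v=u-g\hat n,\qquad \dot m=-\alpha\Gamma,\tag{1}$$

$$r(0)=0,\quad v(0)=v_0,\quad m(0)=m_0,\quad v(t_f)=0,\quad m(t_f)\ge m_d,\tag{2}$$

$$d\in\mathcal D=\{d:\|d\|\le1,\ d_3\ge\cos\theta\},\qquad \|v\|\le V_c,\qquad r(t)-r(t_f)\in\mathcal K,\tag{3}$$

$$\rho_1\le\Gamma\le\rho_2.\tag{4}$$

Here $\alpha>0$, $0<m_d<m_0$, $0\le\rho_1<\rho_2$, and $\|v_0\|<V_c$. The set $\mathcal K$ is the glide slope cone, or $\mathbb R^3$ if there is no such constraint. Write

$$\mu=m_0/m_d-1,\qquad x_\pm=\max(\pm x,0).$$

These are the relaxed control constraints of [3, 5], with slack variable $\Gamma$. The unrelaxed problem also requires $\|d\|=1$. An optimal trajectory with that property is optimal for the unrelaxed problem. When the property holds is the subject of [1–5] and is not studied here.

**Problem 1. Fuel-Optimal PDG.** Given a site $x$, maximize $m(t_f)$ over admissible trajectories with $r(t_f)=x$.

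**Problem 2. Maximum Divert PDG.** Given an altitude $H$ and a horizontal vector $w\ne0$, maximize $w\cdot r(t_f)$ over admissible trajectories with $r_3(t_f)=-H$.

For $\mathcal K=\mathbb R^3$, Problem 2 is Problem 4 of [5] with a vertical pointing axis.

**Definition 1.** The *landing set* $\mathcal R$ consists of the endpoints $r(t_f)$ of admissible trajectories. The *footprint* from altitude $H$ is $\mathcal R\cap\{r_3=-H\}$.

Let $S=\int\sigma\,dt=\alpha^{-1}\ln(m_0/m(t_f))$ measure the fuel used. The vertical component of (1) gives

$$g\,t_f\le S+\|v_0\|,\tag{5}$$

so flight times are bounded. The pairs $(\Gamma d,\Gamma)$ form a compact convex set and enter (1) linearly. By Filippov's theorem, the attainable triples $(t_f,r(t_f),m(t_f))$ form a compact set.

### 2.2 Extremals

Let $h(P)=\max_{d\in\mathcal D}P\cdot d$. This function is convex and 1-Lipschitz.

**Definition 2.** An admissible trajectory with $t_f>0$ is an *extremal* if it has the following multipliers:

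- a vector $p$, a right-continuous function $P$ of bounded variation, and an absolutely continuous function $\beta$, not all zero;
- a finite measure $\nu\ge0$ supported on $\{t:\|v(t)\|=V_c\}$;
- a finite vector measure $\zeta$ such that $\int y\cdot d\zeta\ge0$ for every continuous $\mathcal K$-valued $y$, with equality for $y=r-r(t_f)$.

With

$$q(t)=p-\zeta([0,t]),\qquad \psi=\frac{h(P)-\beta}{m},\qquad \eta=\Gamma\psi,$$

they must satisfy

$$dP=-q\,dt+v\,d\nu,\qquad \dot\beta=\alpha\eta,\tag{6}$$

and, almost everywhere,

$$P\cdot d=h(P),\qquad \Gamma=\rho_2\text{ if }\psi>0,\qquad \Gamma=\rho_1\text{ if }\psi<0,\tag{7}$$

$$q\cdot v-gP_3+\eta=0.\tag{8}$$

Here $P$ is the velocity costate, $\psi$ is the switching function, and (8) says that the Hamiltonian vanishes. If $\mathcal K=\mathbb R^3$, then $\zeta=0$ and $q=p$. On an interval that carries no $\nu$-mass, (6) gives

$$m\dot\psi=\frac{d}{dt}h(P).\tag{9}$$

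**Lemma 1.** Let $\mathcal K=\mathbb R^3$. A trajectory with $t_f>0$ is an extremal if it solves Problem 1 or 2. It is also an extremal if it minimizes a $C^1$ function $f(r(t_f))$ over admissible trajectories and $\nabla f(r(t_f))\neq0$. In that case $p=-\lambda_0\nabla f(r(t_f))$ for some $\lambda_0\ge0$.

*Proof.* Multiply the dynamics by an additional control with values in $[1/2,2]$. This only reparametrizes time, so the trajectory, with that control equal to 1, is optimal for a fixed-time problem.

Apply the maximum principle with a state constraint [13, Theorem 9.5.1]. It supplies a cost multiplier $\lambda_0\ge0$, a measure $\nu$, and costates $(p,P,p_m)$, not all zero. They satisfy the adjoint, maximum, and transversality conditions for the Hamiltonian

$$p\cdot v+P\cdot(\Gamma d/m-g\hat n)-\alpha p_m\Gamma$$

multiplied by the additional control. Setting $\beta=\alpha mp_m$ gives (6) and (7). The additional control takes an interior value, which gives (8).

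If $p$, $P$, and $\beta$ all vanished, then (6) would give $\nu=0$, because $\nu$ is supported in $(0,t_f)$. Transversality would give $\lambda_0=0$, which is impossible. The formula for $p$ is the transversality condition. ∎

## 3 Lossless Convexification of the Time of Flight

In this section only, (4) is replaced by constant acceleration bounds $0\le a_1\le\sigma\le a_2$, and admissibility and $\mathcal R$ refer to this model. The choice $a_1=\rho_1/m_d$, $a_2=\rho_2/m_0$ produces trajectories that also satisfy (4).

For $\tau\in[0,1]$, define

$$\bar v(\tau)=v(t_f\tau),\qquad \bar u(\tau)=t_f\,u(t_f\tau),\qquad \bar\sigma(\tau)=t_f\,\sigma(t_f\tau).$$

Admissibility becomes

$$\begin{gathered}
\bar v'=\bar u-t_fg\hat n,\qquad \bar v(0)=v_0,\qquad \bar v(1)=0,\qquad t_f\ge0,\\
\|\bar u\|\le\bar\sigma,\qquad \bar u_3\ge\bar\sigma\cos\theta,\qquad a_1t_f\le\bar\sigma\le a_2t_f,\\
\|\bar v\|\le V_c,\qquad -\int_\tau^1\bar v\in\mathcal K,\qquad S=\int_0^1\bar\sigma\le\alpha^{-1}\ln(1+\mu).
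\end{gathered}\tag{10}$$

These constraints define a convex set $\mathcal X$ in $(t_f,\bar v,\bar u,\bar\sigma)$. The case $t_f=0$ occurs only when $v_0=0$ and gives the trivial trajectory. The only nonlinearity left is in the landing point, $r(t_f)=t_f\int_0^1\bar v$. Write the target as $R\ell$, with $\|\ell\|=1$ and $R>0$.

**Problem 3. Convexified Free-Time PDG.** Minimize $S$ subject to (10) and

$$\int_0^1\bar v=\lambda\ell,\qquad \lambda\ge0,\qquad \lambda t_f\ge R.$$

The last constraint is the second order cone constraint $\|(2\sqrt R,\lambda-t_f)\|\le\lambda+t_f$. After discretization, Problem 3 is therefore one Second Order Cone Program.

For $R\geq0$, let $J(R)$ be the least fuel $S$ needed to land at $R\ell$, with $J(R)=\infty$ if this is impossible. Suppose that $J$ is finite somewhere. By compactness it has a smallest minimizer $R_-$ and a largest minimizer $R_+$.

**Theorem 1.** Under acceleration bounds, the following hold for $R>0$.

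1. The optimal value of Problem 3 equals $J(R)$ if and only if $R\ge R_-$.
2. If $R>R_+$, every solution of Problem 3 is a fuel-optimal landing at $R\ell$, and all solutions have the same $t_f$.
3. If $R\ge R_-$ and $R\ell\in\operatorname{conv}\mathcal R$, then $R\ell\in\mathcal R$.
4. If $v_0=0$, then $R_+=0$ for every $\ell$, and $\mathcal R$ is convex.
5. If $\mathcal K=\mathbb R^3$ and every $u$ with $\|u-g\hat n\|\le a$ is allowed with $\sigma=\|u\|$, for some $a>0$, then $R_+\le(2.5\,g/a+3.5)\,V_c\|v_0\|/g$.

*Proof.* (1) A feasible point of Problem 3 lands at range $\lambda t_f\ge R$. Hence the optimal value is $\min_{R'\ge R}J(R')$. If $R<R_-$, this is $J(R_-)<J(R)$.

Let $R\ge R_-$. If Problem 3 is infeasible, both values are infinite. Otherwise, join a solution to a cheapest landing at range $R_-$ by a segment in the variables of Problem 3. The cost does not increase along the segment, and the continuous function $\lambda t_f$ takes the value $R$ on it.

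(2) If a solution had $\lambda t_f>R$, a short move along this segment would preserve feasibility and strictly reduce the cost. Thus $\lambda t_f=R$ at every solution. The midpoint of two solutions with different $t_f$ would have $\lambda t_f>R$, so $t_f$ is unique.

(3) Consider the pairs $(c,cX)$ with $X\in\mathcal X$ and $0\le c\le t_f$. They form a convex set: the cone over $\mathcal X$, cut by the convex constraint $c^2\le ct_f$, in which $ct_f$ is a coordinate. The linear map $(c,cX)\mapsto\int c\bar v$ sends this set onto

$$\{sx:x\in\mathcal R,\ 0\le s\le1\}.$$

This image is therefore convex and contains $\operatorname{conv}\mathcal R$. So Problem 3 is feasible whenever $R\ell\in\operatorname{conv}\mathcal R$, and part 1 applies.

(4) The trivial trajectory gives $J(0)=0$, and (5) gives $J(R)>0$ for $R>0$. Convexity follows from part 3.

(5) Accelerate against $v_0$ at rate $a$ until the velocity is $-v_0/\sqrt2$, then brake at the same rate. This returns the vehicle to the origin, at rest, in time $(1+\sqrt2)\|v_0\|/a$. Either this maneuver is admissible or it exceeds the fuel budget. In both cases, a cheapest landing has $S\le(1+\sqrt2)(g/a+1)\|v_0\|$. Now use (5) and $R_+\le V_ct_f$. ∎

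## 4 A Global Optimality Test under Thrust Bounds

The exact bounds (4) are now restored. In the variables of Section 3 they are not convex. Nevertheless, the error caused by the varying mass can be bounded by a multiple of the squared change in flight time.

**Definition 3.** An extremal is *end-loaded* if there are times $0\le t_1\le t_2\le t_f$ such that $\psi$ is

- positive and nonincreasing on $(0,t_1)$,
- nonpositive on $(t_1,t_2)$, and
- positive and nondecreasing on $(t_2,t_f)$.

The middle interval may contain any arrangement of minimum-thrust and singular arcs, including cruise at the speed limit. If $\nu=0$ and $\zeta=0$, then $h(P)$ is convex in time, so the extremal is end-loaded by (9).

For an end-loaded extremal, set

$$D=p\cdot r(t_f),\qquad D_-=\int_0^{t_f}\eta_-\,dt,\qquad D_1=\int_0^{t_1}\eta\,dt,\qquad G=D-D_--\frac\mu2D_1.$$

**Theorem 2.** Consider an end-loaded extremal with final mass $m_f$. Every admissible trajectory with duration $\kappa t_f$, endpoint $\tilde r_f$, and final mass $\tilde m_f\ge m_f$ satisfies

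$$p\cdot\tilde r_f\ \le\ p\cdot r(t_f)-G(\kappa-1)^2-\frac{\kappa\beta(t_2)}{\alpha}\ln\frac{\tilde m_f}{m_f}.\tag{11}$$

In particular, if $G\ge0$ and $\beta(t_2)>0$, the extremal solves Problem 1 for its endpoint. It also maximizes $p\cdot\tilde r_f$ among trajectories that use no more fuel.

*Proof.* For $\kappa=0$, inequality (11) reads $G\le D$, which is true. Let $\kappa>0$. A tilde will denote a quantity of the second trajectory evaluated at time $\kappa t$, and all integrals are over $[0,t_f]$ unless indicated. Put

$$\xi=\ln(\tilde m/m),\qquad \xi_f=\xi(t_f)\ge0,\qquad \phi(\kappa)=(\kappa-1)^2/\kappa.$$

Then $\xi(0)=0$ and $\dot\xi=-\alpha(\kappa\tilde\sigma-\sigma)$.

The properties of $\zeta$ and Fubini's theorem give $p\cdot\tilde r_f\le\kappa\int q\cdot\tilde v\,dt$ and $D=\int q\cdot v\,dt$. The difference $\tilde v-v$ vanishes at both ends, and $v\cdot(\tilde v-v)\le0$ on the support of $\nu$. Substituting (6), integrating by parts, and using (7) gives

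$$\frac{p\cdot\tilde r_f}{\kappa}-D\le\int P\cdot\frac{d}{dt}(\tilde v-v)\,dt\le-\frac1\alpha\int h(P)\dot\xi\,dt-(\kappa-1)\int gP_3\,dt.$$

By (8), $\int gP_3\,dt=D+\int\eta\,dt$. Substitute $h(P)=\beta+m\psi$, integrate $\beta\dot\xi$ by parts, and use $\dot\beta=\alpha\eta=-\psi\dot m$. With $Z=m(\xi-\kappa+1)$, the result is

$$\frac{p\cdot\tilde r_f}{\kappa}\le(2-\kappa)D-\frac{\beta(t_f)\xi_f}{\alpha}-\frac1\alpha\int\psi\dot Z\,dt.\tag{12}$$

The last integral is estimated on each of the three intervals.

**Case 1: the middle interval.** Differentiation gives

$$\dot Z=-\alpha\left[\kappa\tilde\Gamma e^{-\xi}+\Gamma(\xi-\kappa)\right].$$

Where $\psi<0$, we have $\tilde\Gamma\ge\Gamma=\rho_1$. Also $\kappa e^{-\xi}+\xi\ge1+\ln\kappa\ge2-1/\kappa$. Hence $\dot Z\le\alpha\Gamma\phi(\kappa)$ there, and

$$-\int_{t_1}^{t_2}\psi\dot Z\,dt\le\alpha\phi(\kappa)D_-.\tag{13}$$

**Case 2: the first interval.** Fix $b\in(0,t_1]$, and let $x=m(b)$ and $\delta=m_0-x=\alpha\rho_2b$. The upper thrust bound gives

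$$\tilde m(b)\ge y:=\max(m_0-\kappa\delta,\ m_d).$$

Let $k=(m_0-y)/\delta$. Either $k=\kappa$ or $1\le k<\kappa$, so $\phi(k)\le\phi(\kappa)$. Moreover, $x-y=(k-1)\delta$ and $k\delta\le\mu m_d$. Since $x,y\ge m_d$, Taylor's theorem gives

$$\begin{aligned}
Z(0)-Z(b)&=x\ln\frac{x}{\tilde m(b)}-(\kappa-1)\delta\le x\ln\frac xy-(x-y)\\
&\le\frac{(x-y)^2}{2m_d}=\frac{k\delta}{2m_d}\,\phi(k)\,\delta\le\frac\mu2\,\phi(\kappa)\,\alpha\rho_2b.
\end{aligned}$$

For each $c>0$, the set $\{\psi>c\}\cap(0,t_1)$ is empty or an interval with endpoints $0$ and some $b$. Integrating the last inequality over $c$ gives

$$-\int_0^{t_1}\psi\dot Z\,dt\le\frac{\alpha\mu}{2}\phi(\kappa)D_1.\tag{14}$$

**Case 3: the last interval.** Fix $b\in[t_2,t_f)$, and let $\delta=m(b)-m_f=\alpha\rho_2(t_f-b)$. Since $\tilde m(b)\le\tilde m_f+\kappa\delta$ and $\tilde m_f\ge m_f$,

$$\xi(b)-\xi_f\le\ln\frac{m_f+\kappa\delta}{m(b)}\le\frac{(\kappa-1)\delta}{m(b)}.$$

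Therefore

$$Z(b)-Z(t_f)=m(b)\big(\xi(b)-\xi_f\big)+\delta\xi_f-(\kappa-1)\delta\le\delta\xi_f.$$

Integrating over the level sets of $\psi$ as before gives

$$-\int_{t_2}^{t_f}\psi\dot Z\,dt\le\alpha\xi_f\int_{t_2}^{t_f}\eta\,dt=\big(\beta(t_f)-\beta(t_2)\big)\xi_f.\tag{15}$$

Insert (13)–(15) into (12) and multiply by $\kappa$. Since $\kappa(2-\kappa)=1-(\kappa-1)^2$, this is (11). The remaining statements follow directly from (11). ∎

## 5 Maximum-Divert Guidance and Convexity of the Footprint

This section shows that, for a class of vehicles, every long extremal passes the test of Theorem 2. Convexity of the footprint follows from this. As in the maximum divert analysis of [5], the glide slope constraint is omitted.

### 5.1 Statement of the Main Result

The assumptions are:

- **(A1)** $\mathcal K=\mathbb R^3$ and $0<\theta\le\pi/2$.
- **(A2)** $\rho_1<m_dg$ and $\rho_2\ge4m_0g$.
- **(A3)** $\alpha V_c\le1/(50L^2)$, where

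$$L=\max\left\{\frac32,\ \frac1{\sin\theta},\ \frac{1}{1-\rho_1/(m_dg)}\right\}.$$

Define

$$t_*=24L(L+\mu)\,V_c/g,$$

so that $gt_*\ge36LV_c$.

**Theorem 3.** Under (A1)–(A3), the following hold.

1. Every extremal with $t_f\ge t_*$ solves Problem 1 for its endpoint, and all solutions of that problem have the same time of flight. Moreover, $p\ne0$, and the extremal maximizes $p\cdot\tilde r_f$ among admissible trajectories that use no more fuel.
2. Every $x\in\operatorname{conv}\mathcal R$ with $\|x\|>V_ct_*$ belongs to $\mathcal R$. In particular, the footprint from any altitude $H>V_ct_*$ is convex.
3. If also $\ln(1+\mu)\ge\frac98\alpha gt_*$, then $\mathcal R$ and all its footprints are convex.

### 5.2 Long Extremals

The first lemma shows that $\beta$, the price of fuel, stays positive and varies little.

**Lemma 2.** Assume (A1)–(A3), and consider an extremal with $t_f\ge t_*$. Put

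$$M=\|p\|V_c/g,\qquad B=\max\{M,\ \max_t\beta(t)\},\qquad \chi=\beta g-p\cdot v.$$

Then $B>0$, $\beta>B/2$ on $[0,t_f]$, $\chi\ge0$, and

$$\int_0^{t_f}\chi\,dt\le12LBV_c,\qquad -(L-1)\chi\le\eta\le\tfrac43\chi\ \text{ a.e.}$$

*Proof.* Let $Q=P-\beta\hat n$. By (7) and (8), almost everywhere,

$$\chi=\eta-gQ_3=\max\big[Q\cdot(u-g\hat n)-\beta(\sigma-u_3)\big].\tag{16}$$

The maximum is over the controls available at the current mass, and the extremal control attains it.

By the definition of $L$ and (A2), every $u$ within distance $g/L$ of $g\hat n$ is available with $\sigma=\|u\|$. So is $u=4g\hat n$. Testing $u=(1-1/L)g\hat n$ and $u=4g\hat n$ in (16) gives $\chi\ge-gQ_3/L$ and $\chi\ge3gQ_3$. Hence $\chi\ge0$, and the stated bounds on $\eta$ hold.

For $Q\neq0$, also test $u=g\hat n+(g/L)Q/\|Q\|$, which has $0\le\sigma-u_3\le g/L$. Altogether,

$$\|Q\|\le\beta_++L\chi/g,\qquad |\dot\beta|\le\alpha L\chi,\qquad Q\cdot\dot v\ge\chi\ \text{ where }\beta\ge0.\tag{17}$$

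The first bound passes to one-sided limits at every time. Let $\hat p=p/\|p\|$, or any unit vector if $p=0$.

**Step 1: $\max\beta\ge\frac34B>0$.** If $p=0$, then $\beta=\chi/g\ge0$. The case $\beta\equiv0$ would give $P\equiv0$ by (17), which is excluded. Thus $\max\beta=B>0$.

If $p\ne0$, it suffices to rule out $\beta\le\frac34M$ on all of $[0,t_f]$. Suppose this holds. Since $\chi\geq0$ and $L\geq\frac32$,

$$\beta\ge-M,\qquad \chi\le\tfrac74gM,\qquad \|Q\|\le\tfrac94LM,\qquad \|P\|\le3LM.$$

The function $\Xi=(\beta_+/M)\,Q\cdot v-V_c\,\hat p\cdot P$ then satisfies $|\Xi|\le5LMV_c$. By (6),

$$d\Xi=\left[gM+\frac{\beta_+}{M}\big(Q\cdot\dot v-p\cdot v-\dot\beta v_3\big)+\frac{Q\cdot v}{M}\frac{d\beta_+}{dt}\right]dt+V_c\left(\frac{\beta_+V_c}{M}-\hat p\cdot v\right)d\nu.$$

The inequality $p\cdot v\le\beta g$ holds at every time by continuity. It makes the coefficient of $d\nu$ nonnegative. Together with (17) and (A3), it bounds the bracket below by

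$$gM\left(1-\frac9{16}-\frac74\cdot\frac{11}4\,\alpha V_cL^2\right)\ge\frac{gM}{3}.$$

Integration gives $gt_f\le30LV_c$, contradicting $t_f\ge t_*$.

**Step 2: $\beta$ varies little.** Let $I$ be the component of $\{\beta>0\}$ containing a maximizer of $\beta$. On $I$ we have $\chi\le2gB$ and $\|Q\|\le\frac83LB$. Thus $\Lambda=Q\cdot(v-V_c\hat p)$ satisfies $|\Lambda|\le\frac{16}3LBV_c$. Moreover, on $I$,

$$\begin{aligned}
d\Lambda&=\big[Q\cdot\dot v+(\|p\|V_c-p\cdot v)-\dot\beta(v_3-V_c\hat p_3)\big]dt+V_c(V_c-\hat p\cdot v)\,d\nu\\
&\ge(1-2\alpha LV_c)\,\chi\,dt.
\end{aligned}$$

Since $2\alpha LV_c\le2/75$, it follows that $\int_I\chi\,dt\le12LBV_c$. By (17) and (A3), the variation of $\beta$ on $I$ is at most $12\alpha L^2V_cB<B/4$. So $\beta>B/2$ on $I$, and continuity forces $I=[0,t_f]$. ∎

The second lemma shows that the speed limit cannot be active while the switching function is positive.

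**Lemma 3.** Under (A1)–(A3), every extremal with $t_f\ge t_*$ is end-loaded.

*Proof.* Let $\Pi$ be the projection onto the convex cone $\{d:d_3\ge\|d\|\cos\theta\}$, which contains $\mathcal D$. If $h(P)>0$, then $h(P)=\|\Pi P\|$, and the unique maximizer in $\mathcal D$ is $N(P)=\Pi P/\|\Pi P\|$.

The map $N$ is the gradient of the convex function $h$, so it is monotone. Because $\Pi$ is 1-Lipschitz, the Lipschitz constant of $N$ on a shrinking neighborhood of $P$ is at most $1/h(P)+o(1)$.

**Step 1: the speed has no local maximum where $\psi>0$.** Take an open interval on which both one-sided limits of $\psi$ are everywhere positive. There $\Gamma=\rho_2$, we may take $d=N(P)$ everywhere, and Lemma 2 gives $h(P)>\beta>M/2$. Consider

$$W=m\,v\cdot\dot v=\rho_2\,v\cdot N(P)-mgv_3.$$

This function is right-continuous. Its jumps are upward, because $P$ jumps only in the direction of $v$ and $N$ is monotone.

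Fix $t$, let $s\downarrow0$, and put $c_s=\nu((t,t+s])$, which tends to 0. Since $v$ is Lipschitz,

$$P(t+s)=P(t)+c_sv(t)-sp+o(s).$$

By monotonicity, adding $c_sv(t)$ to $P(t)$ cannot decrease $v(t)\cdot N$. The remaining terms decrease it by at most $sV_c\|p\|/h(P(t))+o(s)$. Hence the lower right Dini derivative of $W$ is at least

$$m\|\dot v\|^2+\alpha\rho_2gv_3-\frac{\rho_2gM}{h(P)}\ \ge\ \rho_2g\left[\frac{(\sigma-g)^2}{\sigma g}-\alpha V_c-2\right].$$

This is positive, since $\sigma\ge4g$ makes the fraction at least $9/4$. So $W$ is strictly increasing on the interval. As $W$ has the sign of $\frac{d}{dt}\|v\|^2$, the speed has no local maximum there. In particular, the speed limit is inactive there.

**Step 2: $\psi_+$ is continuous.** Define the continuous function

$$F(t,P)=p\cdot v(t)+\max_{\Gamma,d}\big[P\cdot(u-g\hat n)-\beta(t)\sigma\big],$$

where $u$ and $\sigma$ are evaluated at mass $m(t)$. By (7) and (8), $F(t,P(t\pm))=0$ for every $t\in(0,t_f)$.

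Suppose that $\nu(\{t\})=c>0$, so that $P(t+)=P(t-)+cv(t)$. If $\psi(t+)>0$, insert the maximizing control for $P(t+)$ into $F(t,P(t-))$. This gives $0\ge-c\,v(t)\cdot\dot v(t+)$, so $W(t+)\ge0$. By Step 1, the speed then exceeds $V_c$ just after $t$, which is impossible.

Similarly, $\psi(t-)>0$ gives $W(t-)\le0$, and the speed exceeds $V_c$ just before $t$. Thus $\psi$ can jump only between nonpositive values.

**Step 3: the shape of $\psi$.** On each component of the relatively open set $\{\psi>0\}$, Step 1 shows that $P$ is affine. Thus $h(P)$ is convex there. By (9), $\dot\psi$ can change sign only from negative to positive.

Consequently, $\psi$ cannot tend to zero at both ends of a component, and each component contains $0$ or $t_f$. The function $\psi$ is nonincreasing on a component that contains only $0$, and nondecreasing on one that contains only $t_f$. If a component contains both, take $t_1=t_2$ at a minimizer of $\psi$. ∎

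### 5.3 Proof of Theorem 3

(1) By Lemma 3, the extremal is end-loaded. Lemma 2 gives $\beta(t_2)>0$. Since $D=\int(\beta g-\chi)\,dt$, it also gives

$$G\ \ge\ \frac{gBt_f}{2}-\left(L+\frac{2\mu}{3}\right)\int\chi\,dt\ \ge\ B\left[\frac{gt_f}{2}-12L\left(L+\frac{2\mu}{3}\right)V_c\right]>0.$$

Thus $D\ge G>0$, so $p\ne0$. Theorem 2 gives both optimality statements. Any other solution of Problem 1 has the same endpoint and final mass, so (11) forces $\kappa=1$.

(2) Let $x\in\operatorname{conv}\mathcal R$ with $\|x\|>V_ct_*$, and let $\ell=x/\|x\|$. Some $y_0\in\mathcal R$ satisfies $\ell\cdot y_0\ge\|x\|$. For $K>0$, minimize the $C^1$ function

$$f(y)=\|x-y\|^2+K\big(\ell\cdot(x-y)\big)_+^2$$

over the compact set $\mathcal R$. The minimum is at most $\|x-y_0\|^2$, independently of $K$. For large $K$, a minimizer $y$ therefore has $\|y\|>V_ct_*$. Any trajectory to $y$ then has $t_f>t_*$.

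Suppose that $y\ne x$. Then $-\nabla f(y)\cdot(x-y)=2f(y)>0$. By Lemma 1, a trajectory to $y$ is an extremal with $p=-\lambda_0\nabla f(y)$. Part 1 gives $\lambda_0>0$, and hence

$$p\cdot x>p\cdot y.$$

The cost $f$ does not depend on the final mass. If $m(t_f)>m_d$, transversality would therefore give $\beta(t_f)=0$, contrary to Lemma 2. So the trajectory uses all the fuel, and part 1 shows that $y$ maximizes $p\cdot(\cdot)$ over all of $\mathcal R$. It then maximizes the same function over $\operatorname{conv}\mathcal R$, a contradiction. Thus $x=y\in\mathcal R$.

The statement about footprints follows because every point with $r_3=-H$ has norm at least $H$.

(3) By part 2, it suffices to reach every point within distance $V_ct_*$ of the origin. Use only accelerations with $\|\dot v\|\le a=g/L$, and set $\sigma=\|u\|$.

Stopping takes time at most $V_c/a$ and distance at most $V_c^2/(2a)$. A straight rest-to-rest flight of length $l$, within the speed limit, takes time at most $l/V_c+V_c/a$. The combined maneuver has duration at most $t_*+2.5V_c/a$ and satisfies $\int\|\dot v\|\,dt\le3V_c$. Therefore

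$$S\le gt_*+(2.5L+3)V_c\le\tfrac98gt_*,$$

which is within the fuel budget. ∎

**Remark 1.** Under (A1)–(A3), Theorem 3 justifies passing between the two problems for sites at range at least $V_ct_*$. By Lemma 1, solutions of either problem are extremals. Every such maximum divert is therefore fuel-optimal for its endpoint.

Conversely, every such fuel-optimal landing is a maximum divert for the fuel it uses, with $w$ equal to the horizontal part of $p$. The only exception is a vertical $p$. In that case the site is a highest or lowest point reachable with that fuel.

## 6 Size of the Conditions

The figures in this section are evaluations of the bounds above; no simulations were performed.

### 6.1 The Main Theorem

Take $\theta=45^\circ$, $m_0=2m_d$, $\rho_1\le m_dg/3$, and $\rho_2\ge4m_0g$. Then $L=3/2$ and $t_*=90V_c/g$. All three parts of Theorem 3 apply when $\alpha V_c\le1/150$. For an exhaust velocity of 4.4 km/s, this allows a speed limit of 29 m/s.

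The constants have not been optimized. They do not cover the Mars example of [5], which has a thrust-to-weight ratio near 3.4 and $\alpha V_c\approx0.06$.

### 6.2 The Optimality Test

Theorem 2 has no such vehicle restrictions. Consider an end-loaded extremal of the burn–cruise–burn type described in [5, Section 6.3.1], for which $D_-=0$. Suppose that no state constraint is active during the first burn and that $\psi(t_1-)=0$.

By (9), $|\dot\psi|\le\|p\|/m_d$ during that burn. Thus $D_1\le\rho_2\|p\|t_1^2/(2m_d)$, and $G\ge0$ as soon as

$$\hat p\cdot r(t_f)\ \ge\ \frac{\mu\rho_2t_1^2}{4m_d}.$$

For the Mars vehicle of [5], $m_0=2000$ kg, $m_d=1700$ kg, and $\rho_2=25$ kN. A first burn of 10 s gives a threshold of about 65 m. The propellant lasts about 26 s at full thrust, so the threshold is always below 440 m. Any extremal of this type that advances 440 m along $p$ and has $\beta(t_2)>0$ is globally fuel-optimal over all flight times.

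## 7 Conclusion

For the relaxed maximum divert model under (A1)–(A3), the maximum principle is sufficient as well as necessary for long flights. The landing set agrees with its convex hull outside an explicit ball, and it is convex when there is enough propellant. These statements hold with free time of flight and without a Taylor approximation of the thrust bounds.

For other vehicles, and with a glide slope, an end-loaded extremal can be certified by two scalar inequalities. Under acceleration bounds, one convex program finds the optimal time of flight together with the trajectory for targets beyond the cheapest range.

This paper does not give a single convex program for the exact thrust bounds. Nor does it establish convexity of the exact footprint for small fuel budgets, low thrust-to-weight ratios, or high speed limits.
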